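# Nonparametric simulation extrapolation without differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation extrapolation corrects for measurement error by rerunning an estimator on data to which further error has been added. In its nonparametric version, the NP-SIMEX, the added errors are resampled from observed ones. Existing theory requires the estimator to be a functional that is continuous, or Fréchet differentiable, in the supremum norm. We show that these requirements can often be removed altogether. With log-concave errors, external validation data or two replicates, and a correct extrapolant, the NP-SIMEX is consistent for every consistent estimator and asymptotically normal for every asymptotically linear one. The reason is that a remeasured data set is contiguous to an independent sample. For external validation data and a wider class of errors, we prove that contiguity holds exactly when the fourth powers of certain canonical correlations are summable. It can fail for heavy-tailed errors. For arbitrary errors, we show that Hadamard differentiability suffices, and that a blocked version of the procedure needs no differentiability.

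## 1 Introduction

Error in a covariate biases most estimators that ignore it. Simulation extrapolation, or SIMEX (Cook and Stefanski, 1994), is a popular remedy, largely because it treats the estimator as a black box. The analyst adds simulated error, reruns the analysis, and extrapolates the resulting trend back to no error. The original method simulates normal errors. Koul and Song (2014) treat Laplace errors, and Devanarayan and Stefanski (2002) build the added errors from contrasts of replicates.

Spicker, Wallace and Yi (2021) avoid a parametric error model by drawing the added errors from an empirical error distribution. Their Theorems 1 and 2 give consistency and asymptotic normality of this procedure, the NP-SIMEX. Besides a correct extrapolant, they assume absolutely continuous covariates and errors, and as many observed errors as individuals. The estimator must be a functional of the empirical distribution that is continuous (for consistency) or Fréchet differentiable (for normality) in the supremum norm. The last condition forces a bounded influence function, so it excludes even the mean of an unbounded variable. The authors anticipate that a weaker kind of differentiability should be enough.

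Other large-sample results for SIMEX also rely on the form of the estimator. Carroll et al. (1996) use estimating equations, and recent work such as Cai, Xie and Ogden (2026) treats particular models. We ask instead when good behaviour on independent samples is, by itself, enough. This is not automatic, since the records in a remeasured data set share resampled errors. Our results are as follows.

1. For log-concave errors, with external validation data or two replicates, no continuity, differentiability or functional representation is needed. The true variables may have any distribution (Theorems 1 and 2).
2. For arbitrary errors, Hadamard differentiability in any Donsker norm suffices, without absolute continuity or equal sample sizes. This contains the theorems of Spicker et al. and confirms their expectation (Theorems 1 and 2).
3. For external validation data and a class of light-tailed errors, we find the exact condition under which the estimator can be treated as a black box. We also show that heavy tails can make this impossible (Theorem 3).
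4. Drawing errors without replacement within blocks restores the conclusion for all errors and all asymptotically linear estimators, with no increase in asymptotic variance (Theorem 4).

The closest results on contiguity concern random permutations. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) determine when dependence between two unmatched samples is detectable. Han and Niles-Weed (2024) compare permutation mixtures with independent samples. Their contiguity results require finite $\chi^2$-information, which is the sum of the *squared* canonical correlations. That sum can be infinite for log-concave errors. In our problem the estimator does not see the pool of errors, and the criterion involves fourth powers.

## 2 Background

### 2.1 Notation and Available Data

Let $(Y_i,Z_i,X_i)$, $i\le n$, be independent Euclidean random vectors with law $P_{-1}$, where $X_i$ is scalar. We observe $W_i=(Y_i,Z_i,X_i+U_i)$. The errors $U_i$ are independent with law $F$, and all errors are independent of the true variables.

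Adding a number to a record, or convolving with a law on the line, always acts on the last coordinate. Put
$$P_\lambda=P_{-1}*F^{*(\lambda+1)},\qquad \lambda=0,1,2,\dots$$
We write $Ph=\int h\,dP$, and $P^n$ for the law of $n$ independent draws from $P$.

The auxiliary data provide a pool $\xi_1,\dots,\xi_m$ of independent errors with law $F$ and empirical law $\widehat F$. We assume $n/m\to c\in(0,\infty)$ and consider three designs.

- **(E) External validation.** The pool is independent of the main sample.
- **(I) Internal validation.** Here $m\le n$ and $\xi_j=U_j$.
- **(R) Two replicates.** Here $m=n$, and each $X_i$ is measured twice with independent, identically distributed, symmetric errors $U_{i1},U_{i2}$. The average measurement has error $U_i=(U_{i1}+U_{i2})/2$, and $\xi_i=(U_{i1}-U_{i2})/2$.

### 2.2 Nonparametric Simulation Extrapolation

Let $T_n$ be the estimator of $\theta$ that would be used without measurement error. It may be any measurable function of $n$ records. We take it to be scalar; vectors are handled by the Cramér–Wold device.

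Fix a finite grid $\Lambda$ of non-negative integers and an integer $B\ge1$. For $\lambda\in\Lambda$, $b\le B$ and $i\le n$, form the remeasured record
$$V_{\lambda bi}=W_i+\sum_{l=1}^{\lambda}\xi_{J(\lambda,b,i,l)},$$
where the indices $J$ are independent, uniform on $\{1,\dots,m\}$, and independent of the data. The NP-SIMEX estimator is
$$\widehat\theta=\Gamma\big((\widehat\theta_\lambda)_{\lambda\in\Lambda}\big),\qquad \widehat\theta_\lambda=\frac1B\sum_{b=1}^B T_n(V_{\lambda b1},\dots,V_{\lambda bn}).$$
The map $\Gamma$ fits the extrapolant and evaluates it at $-1$. It is linear when a polynomial is fitted by least squares.

Let $Q_{n,\lambda}$ be the unconditional law of one remeasured data set $(V_{\lambda b1},\dots,V_{\lambda bn})$. It is *contiguous* to $P_\lambda^n$, written $Q_{n,\lambda}\lhd P_\lambda^n$, if $P_\lambda^n(A_n)\to0$ implies $Q_{n,\lambda}(A_n)\to0$. Equivalently, every statistic that is $o_p(1)$ on independent samples is $o_p(1)$ on remeasured ones.

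## 3 Simulation Extrapolation Without Differentiability

### 3.1 Assumptions

Our assumptions on the estimator concern only independent samples.

**(A1)** For each $\lambda\in\Lambda$, $T_n\to\theta_\lambda$ in probability under $P_\lambda^n$. The map $\Gamma$ is continuous at $(\theta_\lambda)_{\lambda\in\Lambda}$ and equals $\theta$ there.

**(A2)** In addition to (A1), $\Gamma$ is differentiable at that point, with gradient $(\gamma_\lambda)$. Under each $P_\lambda^n$,
$$T_n(V_1,\dots,V_n)=\theta_\lambda+\frac1n\sum_{i=1}^n\psi_\lambda(V_i)+o_p(n^{-1/2}),$$
where $\psi_\lambda$ is real-valued, $P_\lambda\psi_\lambda=0$ and $P_\lambda\psi_\lambda^2<\infty$.

The conditions on $\Gamma$ express the usual assumption of a correct, regularly fitted extrapolant. Spicker et al. use it through the argument of Carroll et al. (1996).

To measure how much a record reveals about one of its errors, define the conditional expectation operator
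$$K_\lambda:L^2(P_\lambda)\to L^2(F),\qquad K_\lambda\psi(u)=\int\psi(v+u)\,dP_{\lambda-1}(v).$$
Its singular values $\rho_1\ge\rho_2\ge\cdots$ on mean-zero functions are the canonical correlations between the record and the error. Put $s_q(\lambda)=\sum_k\rho_k^q$, with $s_q(\lambda)=\infty$ if $K_\lambda$ is not compact.

We also use the following tail condition, in which $F$ denotes the distribution function.

**(C)** $F$ has a bounded density $f$, and $\min(F,1-F)\le C_0f$ almost everywhere, for some constant $C_0$.

The inequality says that $F$ has a positive isoperimetric constant (Bobkov and Houdré, 1997). Condition (C) holds for log-concave densities and finite normal mixtures.

Any one of the following will allow an arbitrary estimator.

- **(a)** The design is (E) and $U_i$ has a log-concave density, or it is (R) and $U_{i1}$ has a log-concave density.
- **(b)** The design is (E), condition (C) holds, and $s_4(\lambda)<\infty$ for each positive $\lambda\in\Lambda$.
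- **(c)** The design is any of the three, and $s_2(0)<\infty$.

Condition (a) covers normal, Laplace, logistic and uniform errors, and places no restriction on $(Y,Z,X)$. For (c), suppose $X$ has conditional density $g$ given $(Y,Z)$. Then
$$1+s_2(0)=E\int\frac{\int g(x-u)^2\,dF(u)}{\int g(x-u)\,dF(u)}\,dx.$$
So (c) holds for any error bounded by $R$, including a discrete one, if $E\int\sup_{|u|\le R}g(x-u)\,dx<\infty$.

For unrestricted errors we use a *Donsker norm* $\|\mu\|_{\mathcal H}=\sup_{h\in\mathcal H}|\mu h|$. Here $\mathcal H$ is a countable class with finite envelope that is $P_\lambda$-Donsker, with $\|P_\lambda\|_{\mathcal H}<\infty$, for each $\lambda\in\Lambda$. Indicators of rational orthants give the supremum norm.

### 3.2 Illustration and Theoretical Justification

Remeasured data do not behave exactly like independent data, even in the limit. Take design (E) with $m=n$, and let $T_n$ be the mean of the last coordinate. Its scaled variance under $P_\lambda^n$ is $\operatorname{var}X+(1+\lambda)\operatorname{var}U$. Under $Q_{n,\lambda}$ the limit is
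$$\operatorname{var}X+(1+\lambda+\lambda^2)\operatorname{var}U,$$
because all records inherit the sampling error of the pool. The variance in the lemma labelled 4 in the appendix of Spicker et al. omits this contribution, although their Theorem 2 does not itself state a variance.

For the general formula, define the random variables
$$\alpha_\lambda=\int\psi_\lambda(W_1+u)\,dF^{*\lambda}(u),\qquad \beta_\lambda=K_\lambda\psi_\lambda(\xi_1),$$
and let $\alpha=\sum_\lambda\gamma_\lambda\alpha_\lambda$ and $\beta=\sum_\lambda\lambda\gamma_\lambda\beta_\lambda$. Put
$$\sigma^2=\operatorname{var}\alpha+c\operatorname{var}\beta+2\operatorname{cov}(\alpha,\beta)+\frac1B\sum_{\lambda\in\Lambda}\gamma_\lambda^2\big(P_\lambda\psi_\lambda^2-\operatorname{var}\alpha_\lambda\big).\tag{1}$$
The four terms come from the main sample, the pool, their overlap and the simulation. The covariance is zero in design (E).

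**Theorem 1.** *Suppose (A1) holds. Under any of (a), (b) and (c), $\widehat\theta\to\theta$ in probability.*

*The same holds for every design and error law if $T_n$ is a functional $\mathbf T$ of the empirical distribution that is continuous at each $P_\lambda$ in a Donsker norm.*

**Theorem 2.** *Suppose (A2) holds. Under any of (a), (b) and (c),*
$$\sqrt n\,(\widehat\theta-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2).$$

*The same holds for every design and error law if $T_n$ is a functional $\mathbf T$ of the empirical distribution that is Hadamard differentiable at each $P_\lambda$ in a Donsker norm, with influence function $\psi_\lambda$.*

In the second statement, the derivative is a continuous linear map $\dot{\mathbf T}_\lambda$ on $\ell^\infty(\mathcal H)$ with $\dot{\mathbf T}_\lambda(\delta_v-P_\lambda)=\psi_\lambda(v)$. Differentiability is needed only tangentially to the functions on $\mathcal H$ that are uniformly continuous in the standard deviation semimetric.

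Under (a), (b) or (c), the estimator may involve model selection, data-driven tuning or nonparametric nuisance estimates. Whatever argument establishes (A2) for independent data is enough. The next result shows that some condition on the errors is then unavoidable.

**Theorem 3.** *Fix $\lambda\ge1$.*

*(i) In design (E), under (C), $Q_{n,\lambda}\lhd P_\lambda^n$ if and only if $s_4(\lambda)<\infty$.*

*(ii) Suppose one of the following holds:*

- *the design is (E) or (I), and $s_4(\lambda)=\infty$;*
- *the design is arbitrary, $Ee^{t|X|}<\infty$ for some $t>0$, and $Ee^{t|U|}=\infty$ for all $t>0$.*

*Then there are permutation-invariant sets $A_n$ with $Q_{n,\lambda}(A_n)\to1$, such that $P^n(A_n)\to0$ for every law $P$ and $Q_{n,\mu}(A_n)\to0$ for every $\mu\ne\lambda$.*

In case (ii), the estimators $T_n$ and $T_n+1_{A_n}$ agree with probability tending to one under independent sampling from any law. If one satisfies (A2), so does the other. Yet when $\Gamma$ is linear and $\lambda\in\Lambda$, their NP-SIMEX versions differ by $\gamma_\lambda+o_p(1)$. If $\gamma_\lambda\neq0$, at least one is inconsistent.

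For example, take design (E) or (R), let $X$ have an exponential moment, and let each measurement have error density proportional to $\exp(-|u|^a)$. Then contiguity holds **exactly when $a\ge1$**.

The fourth power in Theorem 3 matters even for simple errors. Let $(Y,Z,X)$ be constant and $F$ standard exponential. Then $K_1K_1^*$ maps $u^k$ to $u^k/(k+1)$ plus terms of lower degree, so $\rho_k^2=1/(k+1)$. The $\chi^2$-information $s_2(1)$ is infinite, but $s_4(1)$ is finite and contiguity holds in design (E).

### 3.3 Extension of the Core Procedure

The failure in Theorem 3 comes from reusing an error within one data set. As in subsampling (Politis and Romano, 1994), this can be avoided by drawing without replacement.

Let $\iota=0$ in design (E) and $\iota=1$ otherwise. Fix an integer $\kappa>\iota+c\max\Lambda$.

1. Split the individuals into $\kappa$ blocks according to $i\bmod\kappa$.
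2. Independently for each $\lambda$, $b$ and block, draw $\lambda$ pool indices per individual, without replacement across the block. In designs (I) and (R), exclude the indices of the block's own members.
3. Apply the estimator to each remeasured block. Average over blocks in proportion to their sizes, and then over $b$.
4. Apply $\Gamma$, and call the result $\widetilde\theta$.

The choice of $\kappa$ makes step 2 possible for large $n$.

**Theorem 4.** *For every design and error law, (A1) implies $\widetilde\theta\to\theta$ in probability, and (A2) implies $\sqrt n\,(\widetilde\theta-\theta)\xrightarrow{d}\mathcal N(0,\widetilde\sigma^2)$, where*
$$\widetilde\sigma^2=\sigma^2-\frac{c}{B(\kappa-\iota)}\sum_{\lambda\in\Lambda}\lambda^2\gamma_\lambda^2\operatorname{var}\beta_\lambda\le\sigma^2.\tag{2}$$

## 4 Discussion

Under (a), (b) or (c), the NP-SIMEX inherits consistency and asymptotic normality directly from the behaviour of the estimator on independent data. For heavy-tailed errors, such as $t$ errors, an analyst can either verify Hadamard differentiability or use the blocked procedure. Blocking runs the estimator on smaller samples, so it may increase finite-sample bias.

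Like the theorems they extend, our results assume a correct extrapolant. They keep $B$ fixed and $m$ proportional to $n$. The equivalence in Theorem 3(i) is proved only for external validation under (C). Finally, the estimators in Theorem 3(ii) are built to fail. They show that a hypothesis is needed, not that familiar estimators misbehave.

## Appendix: Proof of Theorems

Lemmas 1 and 2 treat linear statistics and empirical processes. Lemmas 3 to 6 establish contiguity, and Lemma 7 gives the converse.

Constants $C$ may change from line to line and do not depend on $n$. For a signed measure $\nu$, we write $\nu_+$ for its positive part and $\|\nu\|$ for the total mass of $|\nu|$.

We use the following fact about densities. If $G$ has an absolutely continuous law on the line as a convolution factor, then $G*\delta_u\ll G*H$ for every $u$ in the support of a law $H$. Indeed, for a null set $N$ of $G*H$, the function $u\mapsto(G*\delta_u)(N)$ is continuous, non-negative and has $H$-integral zero.

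### Linear Statistics

The first lemma is a limit theorem for an incomplete U-statistic in the sense of Blom (1976).

**Lemma 1.** *For any real $\gamma_\lambda$ and any real-valued, mean-zero $\psi_\lambda\in L^2(P_\lambda)$,*
$$S_n=\frac1{B\sqrt n}\sum_{\lambda,b,i}\gamma_\lambda\psi_\lambda(V_{\lambda bi})$$
*converges in law to $\mathcal N(0,\sigma^2)$ under the original scheme, and to $\mathcal N(0,\widetilde\sigma^2)$ under the blocked scheme.*

*Proof.* Absorb $\gamma_\lambda$ into $\psi_\lambda$. Call each individual in the main or external sample a *unit*. Units are independent. A record uses its own unit and $\lambda$ drawn units, and is *regular* if these are distinct. Let $d_j$ be the number of uses of unit $j$. Both schemes have three properties.

- The expected number of irregular records is $O(1)$.
- The expected number of pairs of regular records sharing two or more units is $O(1)$. There are $O(n)$ pairs with the same $i$, each with probability $O(1/m)$, and $O(n^2)$ other pairs, each with probability $O(1/m^2)$.
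- We have $\max_jd_j=O_p(\log n)$ and $\sum_jd_j^2=O_p(n)$, since the $d_j$ have uniformly bounded exponential moments.

Given the indices, an irregular record has one of finitely many fixed laws. Such records therefore contribute $O_p(n^{-1/2})$ to $S_n$, and we discard them.

Now condition on the indices. The variance of $S_n$ is at most $Cn^{-1}\sum_jd_j^2\max_\lambda P_\lambda\psi_\lambda^2$, and (1) and (2) are $L^2$-continuous in the $\psi_\lambda$. By approximation we may assume that the $\psi_\lambda$ are bounded.

Write each summand as the sum of its conditional expectations given each of its units, plus a remainder. The remainder has variance
$$z_\lambda=P_\lambda\psi_\lambda^2-\operatorname{var}\alpha_\lambda-\lambda\operatorname{var}\beta_\lambda.$$
It is uncorrelated with every function of one unit, and with the remainder of any record that shares at most one unit with it.

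Let $BN_{\lambda j}$ count the draws of index $j$ at level $\lambda$, so that $\sum_jN_{\lambda j}=n\lambda$. Up to $o_p(1)$, the conditional variance of $S_n$ is
$$\operatorname{var}\alpha+2\operatorname{cov}(\alpha,\beta)+\sum_{\lambda,\mu}\operatorname{cov}(\beta_\lambda,\beta_\mu)\,\frac1n\sum_jN_{\lambda j}N_{\mu j}+\frac1B\sum_\lambda z_\lambda.$$

In the original scheme $BN_{\lambda j}$ is binomial with parameters $Bn\lambda$ and $1/m$; put $\pi_\lambda=0$. In the blocked scheme it is a sum of $B(\kappa-\iota)$ independent Bernoulli variables whose means tend to $\pi_\lambda=\lambda c/(\kappa-\iota)$. In both cases
$$\frac1n\sum_jN_{\lambda j}N_{\mu j}\xrightarrow{p}c\lambda\mu+1\{\lambda=\mu\}\frac{\lambda(1-\pi_\lambda)}B.$$
The means converge by the description just given, and the sum has variance $O(n)$. With replacement, this is because coincidences between distinct unordered pairs of draws are pairwise independent. Without replacement, the sum consists of boundedly many intersection sizes of simple random samples, each with variance $O(n)$.

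Substitution gives (1) and (2). If the limit is zero, Chebyshev's inequality finishes the proof.

Otherwise we use Janson (1988, Theorem 2). A standardized sum of $N$ uniformly bounded variables is asymptotically normal if the maximal degree $d$ of a dependency graph and the standard deviation $s$ of the sum satisfy $N^{1/3}d^{2/3}/s\to0$. Here $N=O(n)$, $d=O_p(\log n)$ and $s$ has order $\sqrt n$. The theorem applies conditionally along almost surely convergent subsequences, which gives the result. ∎

The next proof splits dependent variables into independent colour classes, a device used by Janson (2004).

**Lemma 2.** *Let $\widehat P$ be the empirical law of one remeasured data set at level $\lambda$, and let $\mathcal H$ define a Donsker norm. Then $\sqrt n(\widehat P-P_\lambda)$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight Gaussian process. Its paths are uniformly continuous in the standard deviation semimetric $d$.*

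*Proof.* Lemma 1 gives finite-dimensional convergence. Since $(\mathcal H,d)$ is totally bounded, it remains to prove asymptotic equicontinuity. Irregular records are negligible because the envelope is finite.

Join two regular records if they share a unit, and colour this graph greedily. Given the indices, each colour class is an independent sample from $P_\lambda$.

The degree of a record is dominated by a constant plus a binomial variable of bounded mean, so it has bounded fourth moment. A record of colour $k$ has degree at least $k-1$. Hence the class sizes satisfy $En_k\le Cnk^{-4}$. It follows that $\sum_kE\sqrt{n_k}\le C\sqrt n$, and that the expected number of colours is $O(n^{1/4})$.

For independent samples, Donsker classes are asymptotically equicontinuous in mean (van der Vaart and Wellner, 1996, Section 2.3). Thus for every $\epsilon>0$ there are $\delta>0$ and $C_\epsilon$ such that, for all $N$,
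$$E\sup_{d(h,h')<\delta}\Big|\sum_{i\le N}(\delta_{V_i}-P_\lambda)(h-h')\Big|\le\epsilon\sqrt N+C_\epsilon.$$
Summing over colours and dividing by $\sqrt n$ gives the bound $C\epsilon+O(n^{-1/4})$. ∎

### Contiguity

The identity for the expected $\chi^2$ divergence in the next proof appears, for normal smoothing, in Goldfeld et al. (2020).

**Lemma 3.** *If $s_2(0)<\infty$, then $Q_{n,\lambda}\lhd P_\lambda^n$ for every $\lambda$, in every design.*

*Proof.* The operator $K_0$ is Hilbert–Schmidt. Its kernel $L(u,\cdot)$ is the density of $P_{-1}*\delta_u$ relative to $P_0$. So $P_{-1}*\widehat F$ has density $m^{-1}\sum_jL(\xi_j,\cdot)$, and
$$D=n\chi^2(P_{-1}*\widehat F\,\|\,P_0)$$
has mean $(n/m)s_2(0)$.

Condition on all the $U_i$ and $\xi_j$. Let $x_l$ be the conditional probability of a set $A$ when $l$ of the errors added to each record come from $\widehat F$, and the other $\lambda-l$ are fresh draws from $F$.

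The data sets defining $x_l$ and $x_{l-1}$ are images of $(P_{-1}*\widehat F)^n$ and $P_0^n$ under the same Markov kernel. Cauchy–Schwarz gives $x_l\le(e^Dx_{l-1})^{1/2}$. Since $Ex_0=P_\lambda^n(A)$, iteration and Jensen's inequality give
$$Q_{n,\lambda}(A)\le\Pr(D>t)+e^t\,P_\lambda^n(A)^{2^{-\lambda}}$$
for every $t>0$. Contiguity follows. ∎

The next proof uses the truncated second moment method (Ingster and Suslina, 2003).

**Lemma 4.** *In design (E), if (C) holds, $\lambda\ge1$ and $s_4(\lambda)<\infty$, then $Q_{n,\lambda}\lhd P_\lambda^n$.*

*Proof.* Put $\nu_l=F*\widehat F^{*l}*F^{*(\lambda-l)}$ for $0\le l\le\lambda$. Let $r$ and $s$ be the densities of $P_{-1}*\nu_\lambda$ and $P_{-1}*\nu_1$ relative to $P_\lambda=P_{-1}*\nu_0$. Given the pool, the records are independent with density $r$. Norms and inner products refer to $P_\lambda$ unless indicated.

*Step 1: truncation loses little mass.* We show that
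$$\lim_{M\to\infty}\ \sup_m\ mE\big\{\|(r-M)_+\|_1+\|(s-M)_+\|_1\big\}=0.\tag{3}$$

Let $U,U'$ be independent with law $F$. Let $p=f*f$, and write $t(v)$ for its distribution function. The Efron–Stein inequality for $1\{U+U'\le v\}$ gives
$$t(v)\{1-t(v)\}\le2E\big[F(v-U)\{1-F(v-U)\}\big]\le2C_0\,p(v).$$
Since $t(U+U')$ is uniform, $\Pr\{p(U+U')\le y\}\le8C_0y$. Therefore
$$\int p(v)e^{-ap(v)}\,dv\le 8C_0/a\qquad(a>0).\tag{4}$$

Fix $v$ and put $N=\sum_jf(v-\xi_j)/\|f\|_\infty$. Its summands lie in $[0,1]$, and its mean is $\mu=mp(v)/\|f\|_\infty$. Let $N'$ omit one summand. Since $Ee^{N'}\le e^{2\mu}$,
$$E(N-M\mu)_+\le E[N1\{N>M\mu\}]\le\mu\Pr(N'+1>M\mu)\le e\mu\,e^{-(M-2)\mu}.$$
Integrating over $v$ and using (4) gives, for $M>2$,
$$mE\|(F*\widehat F-MF^{*2})_+\|\le C/(M-2).$$

Convolution with a probability measure cannot increase the mass of a positive part. So the same bound holds for $(\nu_l-M\nu_{l-1})_+$. Also,
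$$(\nu_l-MM'\nu_0)_+\le(\nu_l-M\nu_{l-1})_++M(\nu_{l-1}-M'\nu_0)_+.$$
Induct on $l$, letting $M'\to\infty$ before $M\to\infty$. This gives $\sup_m mE\|(\nu_l-M\nu_0)_+\|\to0$. Convolving with $P_{-1}$ proves (3).

*Step 2: linearization.* We show that
$$E\|r-1-\lambda(s-1)\|_1\le C/m.\tag{5}$$

The density of $\nu_\lambda$ at $v$ is a V-statistic with kernel $f(v-u_1-\dots-u_\lambda)$. Replacing it by the U-statistic changes the measure by at most $\lambda^2/m$ in norm.

The Hájek projection of this U-statistic is the density of $\nu_0+\lambda(\nu_1-\nu_0)$. By Hoeffding's decomposition, the remainder has variance at most
$$Cm^{-2}\int f(v-u)^2\,dF^{*\lambda}(u)\le Cm^{-2}\|f\|_\infty\, f^{*(\lambda+1)}(v).$$
Condition (C) implies exponential tails, and hence a finite variance. Cauchy–Schwarz with weight $1+v^2$ then shows that $\sqrt{f^{*(\lambda+1)}}$ is integrable. Integrate the standard deviation of the remainder and convolve with $P_{-1}$ to obtain (5).

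*Step 3: the fourth powers.* Write $K=K_\lambda$, and let $L(u,\cdot)$ be the density of $P_{\lambda-1}*\delta_u$ relative to $P_\lambda$. Then $K$ has kernel $L$ and extends to $L^1$. By Tonelli's theorem, $KK^*$ has kernel $k(u,u')=\langle L(u,\cdot),L(u',\cdot)\rangle$. This kernel has mean one in each argument, and
$$\iint(k-1)^2\,dF\,dF=s_4(\lambda).$$
Since $Ks=m^{-1}\sum_jk(\cdot,\xi_j)$,
$$E\|Ks-1\|_{L^2(F)}^2=s_4(\lambda)/m.\tag{6}$$

*Step 4: the second moment.* Fix $\epsilon\in(0,1)$. Let $\Omega$ be the event that
$$\|(r-M)_+\|_1+\|(s-M)_+\|_1\le\frac\epsilon m,\qquad \|r-1-\lambda(s-1)\|_1+\|Ks-1\|^2_{L^2(F)}\le\frac Mm.$$
By (3), (5) and (6), we can fix $M>2$ so that $\Pr(\Omega)\ge1-\epsilon$ for all large $m$. Constants may now depend on $M$.

Put $h=\min(r,M)-1$ and $g=\min(s,M)-1$. Both are bounded by $M$, and $P_\lambda h\le0$. On $\Omega$,
$$\|h-\lambda g\|_1+\|g-(s-1)\|_1+\|Kg\|_{L^2(F)}^2\le C/m.\tag{7}$$
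For the last term, $|Kg|\le M$ and $|Kg|\le|Ks-1|+K(s-M)_+$. Together these give $(Kg)^2\le4(Ks-1)^2+2MK(s-M)_+$.

Define $\ell_n(v_1,\dots,v_n)=E[1_\Omega\prod_i\{1+h(v_i)\}]$. Then $\ell_n\le dQ_{n,\lambda}/dP_\lambda^n$ and $\int\ell_n\,dP_\lambda^n\ge1-\epsilon-\epsilon n/m$. With primes denoting an independent pool,
$$\int\ell_n^2\,dP_\lambda^n\le E\big[1_\Omega1_{\Omega'}\exp(n\langle h,h'\rangle)\big].$$

On $\Omega\cap\Omega'$, pair the $L^1$ bounds in (7) with the uniform bounds on $h,g,h',g'$. This gives
$$\langle h,h'\rangle\le\lambda^2\langle s-1,g'\rangle+\frac Cm=\frac{\lambda^2}m\sum_j\Big\{Kg'(\xi_j)-\int Kg'\,dF\Big\}+\frac Cm.$$
Given a second pool in $\Omega'$, the summands are independent, centred, bounded by $2M$, and have variance at most $C/m$. Since $n/m$ is bounded, dropping $1_\Omega$ and taking expectations gives
$$\int\ell_n^2\,dP_\lambda^n\le C(1+C/m)^m\le C.$$

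By Cauchy–Schwarz, $Q_{n,\lambda}(A)\le\epsilon(1+n/m)+\{CP_\lambda^n(A)\}^{1/2}$. As $\epsilon$ is arbitrary, contiguity follows. ∎

**Lemma 5.** *If $f$ is log-concave, then (C) holds and $s_4(\lambda)<\infty$ for every $\lambda\ge1$ and every $P_{-1}$.*

*Proof.* A log-concave density satisfies $f(u)\le Ce^{-|u|/C}$. On the interior of its support, $f/F$ is non-increasing and $f/(1-F)$ is non-decreasing. Comparison with their values at the median gives (C).

Let $\mathcal S_4$ be the class of operators whose singular values have summable fourth powers. It is a linear space, contains the Hilbert–Schmidt operators, and is stable under composition with bounded operators.

The operator $K_\lambda$ is a contraction into $L^2(F^{*2})$, followed by the map $\psi\mapsto E\psi(\cdot+U)$ into $L^2(F)$. It suffices to show that the latter lies in $\mathcal S_4$. It has the same non-zero singular values as the operator on $L^2(\mathbb R)$ with kernel
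$$k(u,v)=\{f(v-u)\pi_v(u)\}^{1/2},\qquad \pi_v(u)=\frac{f(u)f(v-u)}{(f*f)(v)},$$
where $k=0$ if the denominator vanishes. The density $\pi_v$ is log-concave and symmetric about $v/2$. Hence $\pi_v(u)\le1/|v-2u|$.

Write $k=k_1+k_2$, where $k_1$ is the restriction to $|v-2u|\le(1+|v|)/2$. On that set $|v-u|\ge(|v|-1)/4$. Thus $\int k_1^2\,du\le Ce^{-|v|/C}$, and $k_1$ is Hilbert–Schmidt.

For the other part, $k_2(u,v)\le a(v-u)b(v)$, with $a=\sqrt f$ and $b(v)^2=2/(1+|v|)$. What remains is a case of the Kato–Seiler–Simon inequality (Simon, 2005, Chapter 4), which we check directly. The function $A(t)=\int a(x)a(x+t)\,dx$ is bounded and integrable. By Young's inequality,
$$\|k_2^*k_2\|_{\mathrm{HS}}^2\le\iint b(v)^2b(v')^2A(v-v')^2\,dv\,dv'\le\int b^4\int A^2<\infty.$$
So $k_2\in\mathcal S_4$. ∎

With replicates the pool depends on the main sample, so Lemma 4 does not apply. Instead we replace resampled errors by fresh ones in stages, from the smallest to the largest.

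**Lemma 6.** *In design (R) with log-concave errors, $Q_{n,\lambda}\lhd P_\lambda^n$ for every $\lambda$.*

*Proof.* Take $\lambda\ge1$. Contiguity is preserved when the independent true variables are added, so we may omit them.

Write $U_i=\eta_{i1}+\eta_{i2}$ and $\xi_i=\eta_{i1}-\eta_{i2}$, where $\eta_{ij}=U_{ij}/2$ has symmetric log-concave density $\phi$. Then $f=\phi*\phi$, and both densities are bounded with exponential tails.

Set $R_0=0$ and $R_k=2^kR$ for $k\ge1$. Let $I_k=[-R_k,R_k]$ and $S_k=I_{k+1}\setminus I_k$, with $R$ fixed so that $F(I_1)\ge3/4$. For $k\ge1$, let $F_k$ be $F$ conditioned on $I_k$.

Let $\mathcal F_k$ be generated by the variables $\xi_j1\{|\xi_j|>R_k\}$. These $\sigma$-fields decrease in $k$. The conditional law $\mu_{kj}$ of $\xi_j$ given $\mathcal F_k$ is $\delta_{\xi_j}$ if $|\xi_j|>R_k$, and $F_k$ otherwise. Put
$$H_k=\frac1n\sum_j\mu_{kj}.$$
Then $H_0=\widehat F$ almost surely. For fixed $n$, $\|H_k-F\|\to0$ as $k\to\infty$.

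Fix $k$ for now; constants will not depend on it. Given $\mathcal F_k$, the $U_i$ are independent, with laws $G_i$ depending only on $\xi_i$. Define
$$\Delta_j=\mu_{kj}-\mu_{k+1,j},\qquad M_i=G_i*F_{k+1},\qquad \ell_{ij}=\frac{d(G_i*\Delta_j)}{dM_i}.$$
The $\Delta_j$ are independent and have mean zero. Each equals $\delta_{\xi_j}-F_{k+1}$ when $\xi_j\in S_k$, equals $F_k-F_{k+1}$ when $\xi_j\in I_k$, and is zero otherwise. In particular, $E\|\Delta_j\|\le4F(S_k)\le C2^{-k}$.

*Step 1: the information at one scale.* We show that
$$E\int\ell_{12}^2\,dM_1\le C2^{-k}.\tag{8}$$

Let $g$ be the density of $G_1$. Convolution decreases $\chi^2$ divergence, and $F(I_k)\chi^2(F_k\|F_{k+1})=F(S_k)$ for $k\ge1$. Hence, given $\xi_1$, the left side of (8) is at most
$$\int_{S_k}\{\chi^2(G_1*\delta_u\|M_1)+1\}\,dF(u)=\int_{S_k}\int\frac{g(v-u)^2}{(g*F_{k+1})(v)}\,dv\,dF(u)=:\tau(g).$$
The density $g$ is symmetric and unimodal, and $F\le F_{k+1}$ as measures on $S_k$. Therefore
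$$\tau(g)\le\int\sup_{|u|\le R_{k+1}}g(v-u)\,dv=1+2R_{k+1}\,g(0).\tag{9}$$

If $\xi_1=x\notin I_k$, then $g(0)=\phi(x/2)^2/\{2f(x)\}$. This case contributes at most
$$\int_{|x|>R_k}\{f(x)+R_{k+1}\phi(x/2)^2\}\,dx\le C2^{-k}.$$

It remains to treat $k\ge1$ and $\xi_1\in I_k$. Write $r=R_k$. Now $g$ is the density of $\eta_{11}+\eta_{12}$ given $|\eta_{11}-\eta_{12}|\le r$, so $g\le2f$.

Put $s=v-u$ in the integral defining $\tau(g)$. Arguing as in (9), the region $|s|>r/4$ contributes at most
$$\int\sup\{g(s):|s|>r/4,\ |s-v|\le2r\}\,dv\le C(1+r)e^{-r/C}.$$

For the other region, by symmetry take $r<u\le2r$ and $|s|\le r/4$. Log-concavity gives $\phi(a)\phi(x)\le\phi(a+t)\phi(x-t)$ for $0\le t\le x-a$. Applying this twice, for $x\ge u/2$ and $t_1,t_2\in[0,r/8]$,
$$\phi(s/2)^2\phi(x)\le\phi(s/2+t_1)\,\phi(s/2+t_2)\,\phi(x-t_1-t_2).$$
Multiply by $\phi(u-x)$ and integrate over $x\ge u/2$ to get
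$$\tfrac12\phi(s/2)^2f(u)\le\phi(s/2+t_1)\,\phi(s/2+t_2)\,f(u-t_1-t_2).$$
The three arguments on the right sum to $s+u$. The first two differ by at most $r$, and the third lies in $I_{k+1}$. Integrating over $t_1,t_2$ therefore gives
$$(g*F_{k+1})(s+u)\ge\frac{r^2}{128}\,\phi(s/2)^2f(u).$$

We also have $f(s)\le\{|s|+1/\phi(0)\}\phi(s/2)^2$. To see this for $s\ge0$, split
$$f(s)=2\int_0^\infty\phi(s/2+x)\phi(s/2-x)\,dx$$
at $x=s/2$. The first part is at most $s\phi(s/2)^2$. The second is at most $\phi(s)\le\phi(s/2)^2/\phi(0)$.

The region $|s|\le r/4$ thus contributes at most
$$Cr^{-2}\int_{S_k}\int(1+|s|)f(s)\,ds\,du\le C/r.$$
This proves (8).

*Step 2: summing over records.* Put $y_i=|n^{-1}\sum_j\ell_{ij}|$, $\Psi(y)=\min(y,y^2)$ and $q_k=2^{1+k/4}$. Define
$$D_k=\sum_i\int\Psi(y_i)\,dM_i,\qquad L_k=\sum_i\int\Big(y_i-\frac1{2q_k}\Big)_+dM_i.$$
We claim that
$$ED_k\le C2^{-k},\qquad EL_k\le C2^{-3k/4},\qquad \lim_{n\to\infty}EL_k=0\ \text{ for each }k.\tag{10}$$

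Write $y_i\le y_i'+|\ell_{ii}|/n$, where $y_i'$ omits the term $j=i$. Given $\xi_i$, the remaining terms are independent and centred. Since $\Psi(a+b)\le4a^2+2b$ for $a,b\ge0$,
$$ED_k\le4E\int\ell_{12}^2\,dM_1+2E\|\Delta_1\|\le C2^{-k}.$$
The second bound in (10) follows from $L_k\le2q_kD_k$.

For the limit, put $\epsilon=1/(4q_k)$. Then
$$EL_k\le\epsilon^{-1}E\int n(y_1')^2\,1\{y_1'>\epsilon\}\,dM_1+E\int(|\ell_{11}|-n\epsilon)_+\,dM_1.$$
The second term tends to zero by dominated convergence.

For the first, fix $\xi_1$ and the integration point. By (8), the summands of $y_1'$ have finite variance for almost every such choice. The central limit theorem and convergence of second moments make $n(y_1')^2$ uniformly integrable, while $y_1'\to0$ in probability. So the conditional expectation of the integrand tends to zero. It is dominated by that variance, which is integrable by (8). This proves (10).

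*Step 3: replacing one error.* Suppose $\widehat F(I_{k+1})\ge1/2$, so that $H_{k+1}\ge F_{k+1}/2$. Let $N_i=G_i*H_{k+1}$ and $r_i=d(G_i*H_k)/dN_i$. Then $|r_i-1|=w_iy_i$, where $w_i=dM_i/dN_i\le2$.

Write $q=q_k$ and $\bar r_i=\min(r_i,1+1/q)$. It follows that
$$\sum_i\int(r_i-\bar r_i)\,dN_i\le L_k,\qquad \sum_i\int(\bar r_i-1)^2\,dN_i\le2D_k.$$
For $-1\le x\le1/q$, Taylor's theorem gives $(1+x)^q\le1+qx+2q^2x^2$. Since $\int\bar r_i\,dN_i\le1$, we obtain $\prod_i\int\bar r_i^q\,dN_i\le\exp(4q^2D_k)$.

By Hölder's inequality, every function $0\le\varphi\le1$ satisfies
$$\int\varphi\,d\bigotimes_i(G_i*H_k)\le L_k+e^{4q_kD_k}\Big\{\int\varphi\,d\bigotimes_i(G_i*H_{k+1})\Big\}^{1-1/q_k}.\tag{11}$$

*Step 4: combining the scales.* For $t>0$, let
$$\Omega_k=\bigcap_{j\ge k}\big\{\widehat F(I_{j+1})\ge1/2,\ D_j\le t2^{-j/2}\big\}.$$
Then $\Omega_k\in\mathcal F_k$ and $\Omega_k\subset\Omega_{k+1}$. By (10) and the law of large numbers, $\Pr(\Omega_0^c)\le C/t+o(1)$.

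Form a data set by adding to each $U_i$ a total of $\lambda-l$ draws from $H_k$ and $l$ draws from $H_{k+1}$. Let $x_{k,l}$ be the probability that this data set lies in $A$ and $\Omega_k$ occurs.

Given $\mathcal F_k$, the data sets for $l$ and $l+1$ are images of the two product measures in (11) under the same Markov kernel. By (11) and Jensen's inequality, for $l<\lambda$,
$$x_{k,l}\le\min(EL_k,1)+\exp(8t2^{-k/4})\,x_{k,l+1}^{1-1/q_k}.$$
Also $x_{k,\lambda}\le x_{k+1,0}$. Since $\|H_k-F\|\to0$, we have $\limsup_kx_{k,0}\le P_\lambda^n(A)$.

The product $\vartheta=\prod_k(1-1/q_k)^\lambda$ is positive. Iterate the recursion, using $(a+b)^p\le a^p+b^p$ for $0<p\le1$. This yields
$$Q_{n,\lambda}(A)\le\Pr(\Omega_0^c)+e^{Ct}\Big\{\lambda\sum_k(EL_k)^\vartheta+P_\lambda^n(A)^\vartheta\Big\}.$$
By (10) and dominated convergence, the sum tends to zero as $n\to\infty$. So $P_\lambda^n(A_n)\to0$ implies $\limsup_nQ_{n,\lambda}(A_n)\le C/t$. Let $t\to\infty$. ∎

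### Failure of Contiguity

The quadratic test below is the one behind the Feldman–Hájek dichotomy for Gaussian measures; Jiao et al. (2025) use a similar reduction. Foss and Korshunov (2007) use truncated exponentials to study heavy-tailed convolutions.

**Lemma 7.** *Under either hypothesis of Theorem 3(ii), there are permutation-invariant sets $A_n$ with $P_\lambda^n(A_n)\to0$ and $Q_{n,\lambda}(A_n)\to1$.*

*Proof.* For mean-zero $\psi\in L^2(P_\lambda)$, define $\alpha_\lambda$ and $\beta_\lambda$ from $\psi$ as in Section 3.2. Let $\mathcal D$ be the bounded self-adjoint operator with quadratic form
$$\langle\mathcal D\psi,\psi\rangle=c\lambda^2\operatorname{var}\beta_\lambda+2\lambda\operatorname{cov}(\alpha_\lambda,\beta_\lambda).$$
By Lemma 1, under $Q_{n,\lambda}$ the sum $n^{-1/2}\sum_i\psi(V_i)$ is asymptotically normal with variance $\|\psi\|_2^2+\langle\mathcal D\psi,\psi\rangle$. We first show that $\mathcal D$ is not Hilbert–Schmidt.

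*Validation data with $s_4(\lambda)=\infty$.* In design (E) the covariance is zero. In design (I), exchangeability of the errors in a record gives $E(\alpha_\lambda\mid U_1)=\beta_\lambda$. Thus $\mathcal D=(c\lambda^2+2\iota\lambda)K_\lambda^*K_\lambda$ on mean-zero functions, and this is not Hilbert–Schmidt.

*Heavy-tailed errors.* For each $t>0$, choose $R_t$ so that
$$h_t(u)=\exp\{t\min(|u|,R_t)\}\quad\text{satisfies}\quad Eh_t(U)^2=2.$$
This is possible because $Ee^{2t|U|}=\infty$. We have $h_t\ge1$, $h_t\to1$ pointwise as $t\to0$, and
$$h_t(u)/h_t(w)\le h_t(u+w)\le h_t(u)h_t(w).$$

Regard $h_t$ as a function of the last coordinate of a record. Then $P_\lambda h_t^2\le2^{\lambda+1}Ee^{2t|X|}$ is bounded for small $t$. Consequently $P_\lambda h_t\to1$, and $\psi^{(t)}=h_t-P_\lambda h_t$ tends to zero weakly in $L^2(P_\lambda)$.

However, $K_\lambda h_t\ge h_t\,P_{\lambda-1}(1/h_t)$ and $P_{\lambda-1}(1/h_t)\to1$. So for $\psi=\psi^{(t)}$ we have $\operatorname{var}\beta_\lambda\ge1-o(1)$. Since $h_t\ge1$, we also have $\operatorname{cov}(\alpha_\lambda,\beta_\lambda)\ge1-(P_\lambda h_t)^2=o(1)$. Therefore
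$$\liminf_{t\to0}\langle\mathcal D\psi^{(t)},\psi^{(t)}\rangle\ge c\lambda^2,$$
and $\mathcal D$ is not even compact.

*The test.* In both cases $\mathcal D$ has finite-dimensional compressions with arbitrarily large Hilbert–Schmidt norm. Take one, with orthonormal eigenfunctions $\varphi_k$ and eigenvalues $t_k$. Put $\Sigma=\sum_kt_k^2$, and consider
$$\sum_kt_k\Big[\Big\{n^{-1/2}\sum_i\varphi_k(V_i)\Big\}^2-1\Big].$$
Its limit law under $P_\lambda^n$ has mean zero and variance $2\Sigma$. By Lemma 1 and the Cramér–Wold device, its limit law under $Q_{n,\lambda}$ has mean $\Sigma$ and variance at most $2(1+\|\mathcal D\|)^2\Sigma$.

Thresholding at $\Sigma/2$ gives limiting error probabilities $O(1/\Sigma)$. A diagonal choice of compressions with $\Sigma\to\infty$ produces the sets $A_n$. ∎

### Completion of the Proofs

*Proof of Theorems 1 and 2.* Under (a), (b) or (c), Lemmas 3 to 6 give $Q_{n,\lambda}\lhd P_\lambda^n$ for every positive $\lambda\in\Lambda$. For $\lambda=0$ the two laws coincide. Hence the convergence in (A1), and the expansion in (A2), hold for each of the finitely many remeasured data sets.

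For a functional that is continuous in a Donsker norm, the convergence follows instead from Lemma 2. For a Hadamard differentiable functional, Lemma 2 and the functional delta method (van der Vaart and Wellner, 1996, Theorem 3.9.4) give
$$\mathbf T(\widehat P)-\mathbf T(P_\lambda)=\dot{\mathbf T}_\lambda(\widehat P-P_\lambda)+o_p(n^{-1/2})=\widehat P\psi_\lambda+o_p(n^{-1/2}).$$
In both cases $\mathbf T(P_\lambda)=\theta_\lambda$, by the same argument applied to independent samples.

Continuity of $\Gamma$ now gives Theorem 1. Differentiability gives $\sqrt n(\widehat\theta-\theta)=S_n+o_p(1)$, and Lemma 1 gives Theorem 2. ∎

*Proof of Theorem 3.* Part (i) follows from Lemmas 4 and 7.

For (ii), intersect the sets from Lemma 7 with the event that the empirical distribution is within $n^{-1/4}$ of $P_\lambda$ in the supremum norm. By Lemma 2, the $Q_{n,\lambda}$-probability still tends to one.

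By the Glivenko–Cantelli theorem, the $P^n$-probability tends to zero for every $P\ne P_\lambda$. By Lemma 2, so does the $Q_{n,\mu}$-probability whenever $P_\mu\ne P_\lambda$. Finally, $P_\mu=P_\lambda$ with $\mu\neq\lambda$ would force the characteristic function of $F$ to equal one near zero. Then $F=\delta_0$, which both hypotheses exclude. ∎

*Proof of Theorem 4.* Given the indices, the records within one remeasured block are regular and use disjoint units. They are therefore an independent sample from $P_\lambda$.

Assumptions (A1) and (A2) thus apply directly to each of the $\kappa B|\Lambda|$ blocks. Continuity of $\Gamma$ gives consistency. Under (A2), weighting by block size gives $\sqrt n(\widetilde\theta-\theta)=S_n+o_p(1)$, and Lemma 1 completes the proof. ∎
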